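# Optimal Approximation Error Bounds via Localized Rademacher's Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Uniform approximation of functions $\int K(\cdot,t)\,d\mu(t)$ by linear combinations of computational units $K(\cdot,t_i)$ is studied for an arbitrary bounded positive-semidefinite kernel. The number of units that guarantees accuracy $\varepsilon$ on every subdomain is determined up to absolute constants. It is $\mathcal R(\varepsilon)^2/\varepsilon$, where $\mathcal R(\varepsilon)$ is the localized Rademacher's complexity of the unit ball of the reproducing kernel Hilbert space. Equivalently, it is the largest number of eigenvalues above $\varepsilon$ of a normalized kernel matrix. Nothing is assumed about smoothness, VC dimension, or the number $d$ of variables. For Gaussian units with arbitrary centers and widths, the available rate $\sqrt{d/n}$ is replaced by $(\ln n)^2/n$, on the whole of $\mathbb R^d$ and with an absolute constant. This rate is optimal up to the logarithmic factor.

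**Keywords:** model complexity, uniform approximation, localized Rademacher's complexity, kernel eigenvalues, radial basis functions, curse of dimensionality.

## 1 Introduction

A variable-basis scheme approximates a function by a linear combination of $n$ units with adjustable parameters. Its usefulness for functions of many variables depends on how the *model complexity* $n$ grows with the required accuracy and with the number $d$ of variables.

Girosi [2] observed that an integral $\int K(x,t)\lambda(t)\,dt$ is an expectation, so that uniform laws of large numbers yield approximation bounds in the supremum norm. Kon and Raphael [3] applied this idea in reproducing kernel Hilbert spaces. Gnecco and Sanguineti [1] sharpened it by means of Rademacher's complexity. They obtained the rate $\sqrt{h/n}$ for kernels of VC dimension $h$, and the rate $\sqrt{d/n}$ for the approximation of Bessel potentials by Gaussians. They also considered localized Rademacher's complexity, which gives fast rates in learning, but saw no direct way to turn it into a uniform bound.

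Two questions remain. Which quantity determines the model complexity of a kernel? And how fast can radial-basis-function schemes converge without paying for the dimension?

We answer the first question by localizing the unit ball of the Hilbert space of the kernel. Let $n^*(\varepsilon)$ be the number of units needed for uniform accuracy $\varepsilon$, in the worst case over subdomains and over measures of total variation at most one. Theorem 4.5 states that, for every bounded positive-semidefinite kernel and every $0<\varepsilon<\sup_xK(x,x)$,
$$\frac1{38}\,\frac{\mathcal R(\varepsilon)^2}{\varepsilon}\;\le\; n^*(\varepsilon)\;\le\;56\,\frac{\mathcal R(\varepsilon)^2}{\varepsilon}.$$
In particular, $O(1/\varepsilon)$ units always suffice, even when the VC dimension is infinite. The proof rests on positive semidefiniteness, which is part of the definition of a kernel in [1] but is not used by the arguments there.

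For the second question we consider Gaussians of all widths at once, a family to which the single-kernel theory does not apply. Theorem 5.5 shows that their worst-case uniform error lies between $1/(2n)$ and $C\ln^2(n+1)/n$ in every dimension, with $C$ absolute.

Section 2 fixes the notations and Section 3 reviews earlier bounds. Section 4 treats general kernels, and Section 5 treats Bessel and Gaussian units. Section 6 discusses extensions and what remains open. The published results used in the proofs are stated in the Appendix.

## 2 Notations and definitions

A *kernel* on a measurable space $X$ is a function $K(x,t)=\langle\Phi(x),\Phi(t)\rangle$, where $\Phi$ is a bounded measurable map into a separable real Hilbert space $\mathcal H$. Every bounded, continuous, symmetric, positive-semidefinite function on $X\times X$, with $X\subseteq\mathbb R^d$, has this form. We set $\tau=\sup_xK(x,x)$ and write $\|\cdot\|_\infty$ for the supremum norm.

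For a signed measure $\mu$ with total variation $\|\mu\|$, let
$$K\mu(x)=\int K(x,t)\,d\mu(t),\qquad \|\mu\|_K=\Big\|\int\Phi\,d\mu\Big\|_{\mathcal H}.$$
Then $\|K\mu\|_\infty\le\sqrt\tau\,\|\mu\|_K$. The case $d\mu=\lambda\,dt$ with $\lambda\in\mathcal L_1$ is that of [1, 2]. The *mass* of a linear combination of units is the sum of the absolute values of its coefficients.

For $Y\subseteq X$, let $n(\varepsilon,Y)$ be the least $n$ with the following property: for every $\mu$ on $Y$ with $\|\mu\|\le1$, there are $t_1,\dots,t_n\in Y$ and real $c_1,\dots,c_n$ such that
$$\sup_{x\in Y}\Big|K\mu(x)-\sum_{i=1}^nc_iK(x,t_i)\Big|\le\varepsilon .$$
We set $n^*(\varepsilon)=\sup_{Y\subseteq X}n(\varepsilon,Y)$.

For a finite sample $S=(s_1,\dots,s_m)$, with repetitions allowed, let $K_S=(K(s_i,s_j))_{i,j}$. Let $\lambda_1(S)\ge\dots\ge\lambda_m(S)\ge0$ be the eigenvalues of $K_S/m$. Define
$$N(\varepsilon)=\max_S\#\{j:\lambda_j(S)>\varepsilon\},\qquad D_S(\varepsilon)=\sum_j\min\Big\{1,\frac{\lambda_j(S)}\varepsilon\Big\},\qquad D(\varepsilon)=\sup_SD_S(\varepsilon).$$
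Since the eigenvalues sum to at most $\tau$,
$$N(\varepsilon)\le D(\varepsilon)\le\tau/\varepsilon,\qquad\text{and}\qquad D_S(a\varepsilon)\ge D_S(\varepsilon)/a\quad(a\ge1).\tag{1}$$

Let $\sigma_1,\sigma_2,\dots$ be independent uniform random signs. The *localized Rademacher's complexity* of $K$ is
$$\mathcal R(\varepsilon)=\sup_S\ \mathbb E\sup_f\frac1{\sqrt m}\Big|\sum_{i=1}^m\sigma_if(s_i)\Big|,$$
where $f=\langle w,\Phi(\cdot)\rangle$ ranges over the functions with $\|w\|\le1$ and $\frac1m\sum_if(s_i)^2\le\varepsilon$. Its relation to the eigenvalues is known [15]:
$$\tfrac12\,\varepsilon D(\varepsilon)\le\mathcal R(\varepsilon)^2\le2\,\varepsilon D(\varepsilon).\tag{2}$$
To check (2), note that the vectors $(f(s_i)/\sqrt m)_i$ fill the intersection of an ellipsoid with semiaxes $\sqrt{\lambda_j(S)}$ and a ball of radius $\sqrt\varepsilon$. This set lies between $\mathcal E$ and $\sqrt2\,\mathcal E$, where the ellipsoid $\mathcal E$ has semiaxes $\sqrt{\min\{\lambda_j(S),\varepsilon\}}$. The support function of $\mathcal E$ at $(\sigma_i)$ has second moment $\varepsilon D_S(\varepsilon)$, and Theorem 7.2 i) applies.

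The letters $c,C$ denote positive absolute constants, not always the same.

## 3 Available approximation bounds

Our point of departure is the following estimate.

**Theorem 3.1 (Gnecco & Sanguineti [1, Theorem 4.5])** *Let the family $\{K(x,\cdot)\}$ have VC dimension $h$, and let $d\mu=\lambda\,dt$. For every $n$, some combination of $n$ units with coefficients $\pm\|\lambda\|_1/n$ approximates $K\mu$ uniformly within $C\tau\|\lambda\|_1\sqrt{h/n}$.*

Maurey's argument [5] removes $h$. Draw $t_1,\dots,t_p$ independently from $|\mu|/\|\mu\|$ and attach to each the sign of $\mu$ at that point. A variance computation in $\mathcal H$ shows that some outcome satisfies
$$\nu=\frac{\|\mu\|}p\sum_{i=1}^p\pm\delta_{t_i},\qquad\|\mu-\nu\|_K^2\le\frac{\tau\|\mu\|^2}p.\tag{3}$$
The resulting uniform rate is still $p^{-1/2}$.

Discrepancy theory gives faster rates, at the price of a dependence on $d$.

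**Theorem 3.2 (Phillips & Tai [6])** *Let $K$ be a normalized Lipschitz kernel on $\mathbb R^d$ with polynomial decay, and let $\mu$ be uniform on a finite set. Then $K\mu$ is uniformly approximated within $\varepsilon$ by the average over a subset of size $O(\varepsilon^{-1}\sqrt{d\ln(1/\varepsilon)})$. For the Gaussian kernel, such subsets must in general have size $\Omega(\min\{\sqrt d/\varepsilon,\varepsilon^{-2}\})$.*

Related bounds are in [7, 8]. The lower bound in Theorem 3.2 does not apply to our approximants, whose coefficients are signed and whose centers may leave the support of $\mu$.

Greedy algorithms are analyzed in [9, 10, 11]. Determinant-maximizing designs [13] were recently used for linear recovery in the uniform norm [14]. A quantity of the type $D_S(\varepsilon)$ governs mean-square approximation by random features for square-integrable weights, up to a logarithm [16]. For fixed $d$, wavelet methods give fast uniform rates on smoothness spaces, also with Gaussians of varying widths [17, 18], but their constants depend on $d$.

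## 4 Optimal estimates

### 4.1 Exploiting positive semidefiniteness

After sampling, the residual has small Hilbert norm. Any point at which the residual is large supplies a new unit that reduces this norm further, and this cannot happen many times.

Both steps are classical. The second is the energy decrement of greedy approximation [9, 10] and of the weak regularity lemma [12]. The order $1/n$ below, without control of the coefficients, could also be obtained by combining [9] with [10], although I have not seen it stated. It serves here as the basic tool.

**Theorem 4.1** *Let $K(x,x)\le\tau$ for all $x$, with $\tau>0$, and let $\|\mu\|=1$. For all positive integers $p,k$ there is a measure $\nu=\frac1p\sum_{i=1}^n\pm\delta_{t_i}$, with $n\le p+k-1$, such that*
$$\|K\mu-K\nu\|_\infty\le\frac\tau2\Big(\frac1p+\frac1k\Big),\qquad\|\mu-\nu\|_K^2\le\frac\tau p .$$

**Proof.** Start from the measure $\nu$ in (3), and let $r=K(\mu-\nu)$. If $|r(x)|>\frac\tau2(\frac1p+\frac1k)$ for some $x$, add $\operatorname{sign}(r(x))\,\delta_x/p$ to $\nu$. This decreases $\|\mu-\nu\|_K^2$ by
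$$\frac{2|r(x)|}p-\frac{K(x,x)}{p^2}>\frac\tau{pk}.$$
The initial value is at most $\tau/p$, so the procedure stops after at most $k-1$ steps. $\square$

For $p=k$, the error is $\tau/p$ and the mass is below $2$. The scheme of Theorem 3.1 has mass exactly $\|\mu\|$. The next proposition shows that, for general kernels, this normalization is what forces the rate $n^{-1/2}$.

**Proposition 4.2** *Let $0\le\delta\le1$. Consider the best uniform error attainable with $n$ units and mass at most $1+\delta$. Its supremum over all kernels with $\tau=1$ and all $\mu$ with $\|\mu\|=1$ lies between $c/(\sqrt n+\delta n)$ and $C/(\sqrt n+\delta n)$.*

**Proof.** For the upper bound, use both conclusions of Theorem 4.1 with $p=\lceil n/2\rceil$ and $k=1+\lfloor\delta\lfloor n/2\rfloor\rfloor$.

For the lower bound, put $k=\max\{1,\lceil8\delta^2n\rceil\}$ and $s=\sqrt{k/(2n)}$, so that $2\delta\le s\le2$. Take orthonormal vectors $e_a$ and $e_{a,i}$, for $1\le a\le k$ and $i\ge1$, and let $V_a=\operatorname{span}_i\{e_{a,i}\}$. Let $X$ consist of the vectors $u_{a,i}=(e_a+e_{a,i})/\sqrt2$ and the unit vectors of the spaces $V_a$. Let $K$ be the inner product. Let $\mu$ be uniform on $\{u_{a,i}:a\le k,\ i\le M\}$, where $(2M)^{-1/2}\le s/4$.

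An approximant corresponds to a vector $\sum_{a,i}c_{a,i}u_{a,i}+\sum_av_a$, with $v_a\in V_a$ and $\sum|c_{a,i}|+\sum\|v_a\|\le1+\delta$. Let $E$ be its error, and let $n_a$ be the number of nonzero $c_{a,i}$. We show that $E\ge s/(28k)$, and may assume $E<1/(2k)$.

Evaluation at $u_{a,i}$ for large $i$ gives $\sum_ic_{a,i}\ge1/k-2E>0$. Evaluation at the unit vectors of $V_a$ then gives
$$\|v_a\|\ge\frac{1/k-2E}{\sqrt{2n_a}}-E-\frac1{k\sqrt{2M}}.$$
Since $\sum_an_a\le n$, convexity yields $\frac1k\sum_a(2n_a)^{-1/2}\ge s$. Therefore
$$1+\delta\ge(1-2kE)(1+s)-kE-s/4,$$
and so $7kE\ge s/4$. Finally, $s/k=(2kn)^{-1/2}\ge c/(\sqrt n+\delta n)$. $\square$

### 4.2 Approximation bounds

To localize Theorem 4.1, we spend a few units on reducing the diagonal of the kernel. The following lemma is a regularized form of the exchange argument for optimal designs [13, 14].

**Lemma 4.3** *Let $N=N(\varepsilon)\ge1$ and $\eta=12N\varepsilon$. There exist a sample $T=(s_1,\dots,s_{4N-1})$ and a bounded measurable map $a:X\to\mathbb R^{4N-1}$ such that*
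$$L(x,t)=K(x,t)-\sum_ia_i(t)K(x,s_i)$$
*is a kernel with $L(x,x)\le\eta$ for all $x$. Moreover, $\eta\,\|\int a\,d\rho\|_2^2\le\|\rho\|_L^2$ for every signed measure $\rho$.*

**Proof.** For a sample $S$, let $\Delta(S)=\det(I+K_S/\eta)$. Let $\Delta^*<\infty$ be its supremum over the samples of size $4N$, and choose one with $\Delta(S)\ge\frac89\Delta^*$. At most $N$ of the $\lambda_j(S)$ exceed $\varepsilon$, so
$$\operatorname{tr}\,(I+K_S/\eta)^{-1}=\sum_{j=1}^{4N}\frac{3\varepsilon}{\lambda_j(S)+3\varepsilon}\ge3N\cdot\frac34 .$$
Some diagonal entry of this inverse is therefore at least $9/16$. Let $T$ be $S$ without the corresponding point. By Cramer's rule, $\Delta(T)\ge\frac9{16}\Delta(S)\ge\Delta^*/2$.

Put $\kappa(x)=(K(x,s_i))_{s_i\in T}$ and $a(x)=(K_T+\eta I)^{-1}\kappa(x)$. The Schur complement formula gives
$$1+\frac{L(x,x)}\eta=\frac{\Delta(T,x)}{\Delta(T)}\le2 .$$
Finally, define
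$$\Psi(x)=\Big(\Phi(x)-\sum_ia_i(x)\Phi(s_i),\ \sqrt\eta\,a(x)\Big)\in\mathcal H\oplus\mathbb R^{4N-1}.$$
Expanding the inner product gives $\langle\Psi(x),\Psi(t)\rangle=L(x,t)$. Hence $L$ is a kernel, and the last inequality follows from the second component of $\Psi$. $\square$

In the opposite direction, a large value of $D_S(\varepsilon)$ produces a large set on which the kernel matrix has only large eigenvalues.

**Lemma 4.4** *If $k=\lfloor D_S(\varepsilon)/4\rfloor\ge1$, then there is a set $Y$ of $k$ points such that all eigenvalues of $K_Y$ are at least $k\varepsilon$.*

**Proof.** Let $S$ have size $m$. Obtain $A$ from $K_S$ by truncating the eigenvalues at $m\varepsilon$. Then $A\preceq K_S$, $\|A\|\le m\varepsilon$, and $\operatorname{tr}A=m\varepsilon D_S(\varepsilon)$. By Theorem 7.1, $A$ has a principal submatrix of order $k$ with eigenvalues at least $\varepsilon D_S(\varepsilon)/4\ge k\varepsilon$. The corresponding submatrix of $K_S$ dominates it. In particular it is nonsingular, so its points are distinct. $\square$

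We can now determine the model complexity.

**Theorem 4.5** *For every kernel and every $0<\varepsilon<\tau$,*
$$\frac{D(\varepsilon)}{19}\le n^*(\varepsilon)\le28\,N(\varepsilon)\le28\,D(\varepsilon).$$
*Consequently,*
$$\frac{\mathcal R(\varepsilon)^2}{38\,\varepsilon}\le n^*(\varepsilon)\le\frac{56\,\mathcal R(\varepsilon)^2}\varepsilon .$$
*The upper bounds are achieved by approximants of mass at most $3$.*

**Proof.** *Upper bound.* Restricting $K$ to a subset does not increase $N(\varepsilon)$, and if the restricted diagonal is at most $\varepsilon$, no unit is needed. So it suffices to treat $Y=X$ and, by scaling, $\|\mu\|=1$. Since $\varepsilon<\tau$, we have $N=N(\varepsilon)\ge1$.

Apply Theorem 4.1 to the kernel $L$ of Lemma 4.3, with $p=k=12N$. We obtain $\nu$ with fewer than $24N$ atoms and $\|\nu\|\le2$, such that
$$\|L(\mu-\nu)\|_\infty\le\frac\eta{12N}=\varepsilon,\qquad\|\mu-\nu\|_L^2\le\frac\eta{12N}.$$
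Let $u=\int a\,d(\mu-\nu)$. By the definition of $L$,
$$L(\mu-\nu)=K\mu-\Big(K\nu+\sum_iu_iK(\cdot,s_i)\Big).$$
The function in parentheses is thus an approximant with error at most $\varepsilon$ and fewer than $28N$ units. Lemma 4.3 gives $\|u\|_2^2\le1/(12N)$. Hence $\|u\|_1\le1$, and the mass is at most $3$.

*Lower bound.* Fix $S$ and let $k=\lfloor D_S(2\varepsilon)/4\rfloor$. If $k\ge1$, take $Y$ from Lemma 4.4 at the scale $2\varepsilon$, and let $\mu$ be uniform on $Y$. A coefficient vector with $n\le k$ nonzero entries has Euclidean distance at least $\sqrt{k-n}/k$ from $(1/k,\dots,1/k)$. The corresponding uniform error on $Y$ is at least
$$\frac1{\sqrt k}\cdot2k\varepsilon\cdot\frac{\sqrt{k-n}}k=2\varepsilon\sqrt{1-n/k}.$$
Thus $n^*(\varepsilon)\ge3k/4$, which also holds when $k=0$. By (1), $n^*(\varepsilon)\ge\frac3{32}D(\varepsilon)-\frac34$. A single point with $K(x,x)>\varepsilon$ shows that $n^*(\varepsilon)\ge1$. Together these give $n^*(\varepsilon)\ge\frac3{56}D(\varepsilon)\ge D(\varepsilon)/19$.

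The bounds in terms of $\mathcal R(\varepsilon)$ follow from (2). $\square$

The lower bound in Theorem 4.5 concerns the worst subdomain. Some qualification of this kind is unavoidable: for the inner product on a Euclidean unit ball, one unit represents every $K\mu$ exactly. On a fixed domain, the possible saving is limited by the pseudo-dimension of the units, that is, the VC dimension of their subgraphs.

**Proposition 4.6** *Let $\{K(\cdot,t):t\in X\}$ have pseudo-dimension at most $h$, where $h\ge1$. Let $0<\varepsilon<\tau$ and $M\ge1$. Suppose that every $K\mu$ with $\|\mu\|\le1$ can be approximated on $X$ within $\varepsilon$ by $n$ units with mass at most $M$. Then*
$$n\ge\frac{c\,D(\varepsilon)}{h\ln(2M\tau/\varepsilon)}.$$

**Proof.** Necessarily $n\ge1$. Fix $S$, let $k=\lfloor D_S(4e\varepsilon)/4\rfloor$, and suppose $k\ge1$. Take $Y$ from Lemma 4.4 at the scale $4e\varepsilon$. The restrictions of the target functions to $Y$ include the set $K_Y[-1/k,1/k]^k$, whose volume is at least $(8e\varepsilon)^k$.

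Give $\mathbb R^Y$ the norm $\frac1k\sum_y|f(y)|$. Cover the units at radius $\varepsilon/(2M)$ by Theorem 7.3, and cover the coefficient vectors at $\ell_1$-radius $\varepsilon/(2\tau)$. It follows that the targets are covered by $\exp(Cnh\ln(2M\tau/\varepsilon))$ balls of radius $2\varepsilon$. Each ball has volume $(4\varepsilon k)^k/k!\le(4e\varepsilon)^k$.

Hence $k\le Cnh\ln(2M\tau/\varepsilon)$, which is also true if $k=0$. By (1), $D_S(\varepsilon)\le16e(k+1)$, and the claim follows. $\square$

The comparison of variable-basis and linear schemes [4] has an answer that holds for all kernels.

**Corollary 4.7** *If some $n$-dimensional linear space approximates every $K(\cdot,t)$ uniformly within $\delta>0$, then $n^*(\delta/\sqrt n)\le56n$.*

**Proof.** Every $K_S/m$ is within Frobenius distance $\delta$ of a matrix of rank at most $n$. Hence $\sum_{j>n}\lambda_j(S)^2\le\delta^2$, and $N(\delta/\sqrt n)\le2n$. $\square$

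For periodic convolution kernels, $D(\varepsilon)$ can be computed exactly.

**Corollary 4.8** *On the $d$-dimensional torus, let $K(x,t)=\sum_{\omega\in\mathbb Z^d}\kappa_\omega e^{2\pi i\langle\omega,x-t\rangle}$, with summable coefficients $\kappa_\omega=\kappa_{-\omega}\ge0$. Then Theorem 4.5 holds with*
$$D(\varepsilon)=\sum_\omega\min\{1,\kappa_\omega/\varepsilon\}.$$

**Proof.** The $J$ frequencies with $\kappa_\omega>\varepsilon$ contribute to $K_S/m$ a matrix of rank at most $J$. The others contribute a positive-semidefinite matrix of trace $\sum_{\kappa_\omega\le\varepsilon}\kappa_\omega$. Weyl's inequalities give "$\le$". On the grid of mesh $1/q$, the eigenvalues are the sums of the $\kappa_\omega$ over the residue classes modulo $q$. Letting $q\to\infty$ gives "$\ge$". $\square$

For example, take $\kappa_\omega=\prod_j\max\{1,|\omega_j|\}^{-r}$ with $r>1$. The uniform error for $\mathcal L_1$ weights is then $O(n^{-r}(\ln n)^{r(d-1)})$, with a constant depending on $r$ and $d$. This is the order of the $n$-th eigenvalue, which is the best linear error when both the weight and the error are measured in $\mathcal L_2$.

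## 5 Application to radial-basis-functions approximation schemes

Let $\gamma_{b,t}(x)=e^{-b\|x-t\|^2}$, for $b>0$ and $t\in\mathbb R^d$. We call $b$ the *scale* and $t$ the *center*. The Lipschitz constant of $\gamma_{b,t}$ is at most $\sqrt b$. A *Gaussian sum* is a finite linear combination of these functions.

For $r>d$, the Bessel potential of order $r$ is
$$\beta_r(x)=\frac1{(4\pi)^{d/2}\,\Gamma(r/2)}\int_0^\infty u^{\frac{r-d}2-1}e^{-u}e^{-\|x\|^2/(4u)}\,du.\tag{4}$$
Thus $\beta_r(x-t)$ is a kernel with $\tau=\beta_r(0)$. The following corollary replaces the rate $\sqrt{h/n}$ of [1, Corollary 5.1].

**Corollary 5.1** *Let $r>d$ and $\lambda\in\mathcal L_1(\mathbb R^d)$. For every positive integer $p$, there are $n<2p$ centers $t_i$ and signs $c_i$ such that*
$$\Big\|\beta_r*\lambda-\frac{\|\lambda\|_1}p\sum_{i=1}^nc_i\,\beta_r(\cdot-t_i)\Big\|_\infty\le\frac{\beta_r(0)\,\|\lambda\|_1}p .$$
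*Under any fixed bound on the mass, the worst-case error of $n$ units over $\|\lambda\|_1=1$ is at least $\beta_r(0)/(n+1)$.*

**Proof.** The first claim is Theorem 4.1 with $k=p$. For the second, concentrate $\lambda\ge0$ equally near $n+1$ points whose mutual distances tend to infinity. One of these points is far from all $n$ centers. There the approximant is $o(1)$, while the target is at least $\beta_r(0)/(n+1)-o(1)$. $\square$

We turn to Gaussians of varying widths. Theorem 4.1 can be applied to each scale separately, but the errors add up and the number of scales is unbounded. Three lemmas prepare the way around this. The first bounds the Rademacher's complexity of the whole family independently of $d$.

**Lemma 5.2** *For every $d$ and any $p\ge2$ Gaussians $\gamma_i=\gamma_{b_i,t_i}$,*
$$\mathbb E\,\Big\|\sum_{i=1}^p\sigma_i\gamma_i\Big\|_\infty\le C\sqrt p\,\ln p .$$

**Proof.** Let $A=\ln p$, and define
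$$B_j=\{x:b_j\|x-t_j\|^2\le A\},\qquad I_j=\{i:b_i\le b_j,\ b_i\|t_i-t_j\|^2\le4A\}.$$
Outside $B_i$ we have $\gamma_i<1/p$. If $x$ lies in some of the balls, choose among them $B_j$ with the largest $b_j$. By the triangle inequality, every $i$ with $x\in B_i$ belongs to $I_j$. Hence
$$\Big\|\sum_i\sigma_i\gamma_i\Big\|_\infty\le1+\max_jZ_j,\qquad Z_j=\sup_{x\in B_j}\Big|\sum_{i\in I_j}\sigma_i\gamma_i(x)\Big|.$$

For $x=t_j+y\in B_j$, write $b_i\|x-t_i\|^2=\alpha_i+z_i(y)$, where
$$\alpha_i=b_i\|t_i-t_j\|^2,\qquad z_i(y)=b_i\|y\|^2-2b_i\langle y,t_i-t_j\rangle .$$
Since $\|y\|^2\le A/b_j$, the Cauchy–Schwarz inequality gives $\mathbb E\sup_y|\sum_{i\in I_j}\sigma_iz_i(y)|\le5A\sqrt p$. Apply Theorem 7.2 iii) to the maps $z\mapsto e^{-(\alpha_i+z)_+}-e^{-\alpha_i}$. This yields $\mathbb EZ_j\le(1+10A)\sqrt p$, and Theorem 7.2 iv) completes the proof. $\square$

The second lemma discretizes the scale.

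**Lemma 5.3** *For $B>0$ and $0<\delta\le1/2$, there is a set $W\subset[B,2B]$ with $|W|\le C\ln(1/\delta)$ and the following property. For every $b\in[B,2B]$, there are coefficients with $\sum_{w\in W}|c_w|\le2$ such that*
$$\sup_{u\ge0}\Big|e^{-bu}-\sum_{w\in W}c_we^{-wu}\Big|\le\delta .$$

**Proof.** We may take $B=1$. Let $k=\lceil\log_3(2/\delta)\rceil$ and
$$W=\Big\{\tfrac32+\tfrac12\cos\tfrac{\pi j}{4k}:0\le j\le4k\Big\}.$$
By Bernstein's inequality for trigonometric polynomials, $\max_{[1,2]}|P|\le2\max_W|P|$ whenever $\deg P\le k$. The Hahn–Banach theorem gives coefficients with $\sum|c_w|\le2$ and $P(b)=\sum c_wP(w)$ for all such $P$.

For $u\ge0$, the function $z\mapsto e^{-zu}$ is bounded by $1$ on the disc $|z-\frac32|\le\frac32$. Its Taylor polynomial of degree $k$ at $\frac32$ therefore has error at most $3^{-k}/2$ on $[1,2]$. The total error is at most $3\cdot3^{-k}/2\le\delta$. $\square$

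The third lemma handles a polynomial range of scales. It also makes the error much smaller at prescribed points, which will prevent the errors of different ranges from accumulating.

**Lemma 5.4** *Let $q$ be an integer larger than a suitable absolute constant. Let $f$ be a Gaussian sum of mass $m\le1$ with scales in $[B,q^{20}B]$, and let $Y\subset\mathbb R^d$ be finite. There is a Gaussian sum $g$, with scales in the same interval, such that:*

*i) $g$ has at most $C(mq+|Y|+1)\ln^2q$ terms and mass at most $3q$;*

*ii) $\|f-g\|_\infty\le2/q$, and $|f-g|\le2/q^2$ on $Y$;*

*iii) every center of $g$ is within $q^3B^{-1/2}$ of a center of $f$ or of a point of $Y$.*

**Proof.** Cover the range of scales by $O(\ln q)$ subintervals of the form $[B',2B']$, and apply Lemma 5.3 with $\delta=q^{-2}$. Up to a uniform error $q^{-2}$, this replaces $f$ by $\sum_wf_w$. Here $w$ takes $J\le C\ln^2q\le q$ values, $f_w$ has the single scale $w$ and centers among those of $f$, and the masses satisfy $\sum_wm_w\le2m$. Put $\eta=1/(Jq)$.

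Fix $w$ with $m_w>0$, and work with the kernel $e^{-w\|x-t\|^2}$. By (3), sampling $\lceil m_w/\eta\rceil$ centers of $f_w$ leaves a residual $r$ of squared Hilbert norm at most $m_w\eta$. We repeatedly add $r(x)\gamma_{w,x}$ to the approximant, in either of two situations:

- (a) $x\in\mathbb R^d$ and $|r(x)|>\eta$;
- (b) $x\in Y$ and $|r(x)|>\eta/q$.

Each step reduces the squared norm by $r(x)^2$. So the procedure stops, there are at most $m_w/\eta$ steps of type (a), and the total added mass is at most $m_w\eta/(\eta/q)=m_wq$. The resulting sum $g_w$ has at most $2m_w/\eta+|Y|+1$ distinct centers and mass at most $m_w(1+q)$. Hence $g=\sum_wg_w$ satisfies i) and ii).

Throughout the procedure, $r$ is a Gaussian sum of mass at most $6q$. At a step of type (a), $|r(x)|>q^{-2}$. So $x$ is within $\sqrt{\ln(6q^3)/B}$ of a center already present. There are at most $2q^2$ such steps for each $w$, which gives iii) for large $q$. $\square$

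We now combine all scales. The idea of cutting a tree into pieces of small mass comes from nonlinear wavelet approximation [17]. Here the tree is built from clusters of centers instead of dyadic cubes, so the dimension does not enter.

**Theorem 5.5** *There is an absolute constant $C$ with the following property. Let $d,n$ be positive integers, let $\mu$ be a finite signed measure on $(0,\infty)\times\mathbb R^d$, and let $f=\int\gamma_{b,t}\,d\mu(b,t)$. Then there are $c_i\in\mathbb R$, $b_i>0$, and $t_i\in\mathbb R^d$ such that*
$$\sup_{x\in\mathbb R^d}\Big|f(x)-\sum_{i=1}^nc_ie^{-b_i\|x-t_i\|^2}\Big|\le C\,\|\mu\|\,\frac{\ln^2(n+1)}n .$$
*For all $d$ and $n$, the worst-case error over $\|\mu\|\le1$ is at least $1/(2n)$, with no restriction on the coefficients.*

**Proof.** Let $\|\mu\|=1$. For the upper bound, it suffices to reach the error $C/q$ with $Cq\ln^2q$ units, for every sufficiently large integer $q$.

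*Step 1: sampling.* By symmetrization (Theorem 7.2 ii)) and Lemma 5.2, $f$ is within $C/q$ of a sum of $q^3$ Gaussians of mass at most $1$. We replace $f$ by this sum.

Put $R=q^{20}$, and say that a term has *level* $\ell\in\mathbb Z$ if its scale lies in $[R^\ell,R^{\ell+1})$. We treat the even and the odd levels separately. So assume that all levels have the same parity.

*Step 2: a forest of clusters.* Let $\rho_\ell=2q^3R^{-\ell/2}$. For each $\ell$ of the given parity between the smallest and the largest level, take the union of the open balls of radius $\rho_\ell$ around the centers of all terms of level at least $\ell$. Its connected components $U_v$ are the *nodes* $v$ of level $\ell$.

Each node of level $\ell+2$ is contained in a unique node of level $\ell$, its parent. This defines a finite forest, in which incomparable nodes are disjoint sets. Let $f_v$ be the sum of the terms that have the same level as $v$ and center in $U_v$. Let $m_v$ be its mass. Then $f=\sum_vf_v$.

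A node $w$ of level $\ell+2$ has diameter at most $2q^3\rho_{\ell+2}$. So every Gaussian sum $e$ with mass at most $4q$ and scales at most $R^{\ell+1}$ satisfies
$$\sup_{x,y\in U_w}|e(x)-e(y)|\le4qR^{\frac{\ell+1}2}\cdot4q^6R^{-\frac{\ell+2}2}=16q^{-3}\le q^{-2}.\tag{5}$$

*Step 3: discarding small subtrees.* Call $v$ *large* if the total mass of its subtree exceeds $1/q$. Discard the terms of all other nodes. These nodes form maximal subtrees, each of mass at most $1/q$, whose roots are disjoint sets. Outside such a root, every Gaussian of its subtree is at most $e^{-4q^6}$. The total error of this step is at most $2/q$.

*Step 4: cutting the forest of large nodes.* This forest has fewer than $q$ leaves, hence fewer than $q$ branching nodes. *Mark* its leaves, its branching nodes, and the nodes with $m_v>1/q$. There are at most $3q$ marked nodes.

Every unmarked large node has exactly one large child, and a forest has no more edges than vertices. So the marked nodes have at most $3q$ large children in total.

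The unmarked large nodes form at most $3q$ maximal chains, each ending just above a marked node. Cut each chain into segments of mass at most $2/q$, in such a way that all but the last have mass above $1/q$. This gives at most $4q$ segments.

A *piece* is a marked node or a segment, so there are at most $7q$ pieces. For a piece $P$, let $f_P=\sum_{v\in P}f_v$. For each large child $w$ of the bottom node of $P$, choose the center of one of the balls forming $U_w$. Let $Y_P$ be the set of chosen points. Finally, let
$$\Omega_P=U_{\operatorname{top}(P)}\setminus\bigcup_wU_w,$$
with the union taken over these children. If $x\in\Omega_P$, then the deepest large node containing $x$ belongs to $P$. Thus the sets $\Omega_P$ are pairwise disjoint.

*Step 5: approximating each piece.* We construct $g_P$ such that $e_P=f_P-g_P$ satisfies
$$|e_P|\le4/q\ \text{ on }\mathbb R^d,\qquad|e_P|\le3/q^2\ \text{ outside }\Omega_P.\tag{6}$$

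If $P$ is a marked node $v$ of level $\ell$, apply Lemma 5.4 to $f_v$ and $Y_P$, with $B=R^\ell$. Then $e_P$ has mass at most $4q$ and satisfies the first bound. By iii), all its centers have distance at least $\rho_\ell/2$ from the complement of $U_v$. On that complement, $|e_P|\le4qe^{-q^6}\le q^{-2}$. On the large children of $v$, ii) and (5) give $|e_P|\le3/q^2$.

If $P$ is a segment, then $Y_P=\{y\}$. Let $\gamma$ be the Gaussian of $f_P$ with the largest value at $y$, and set $g_P=f_P(y)\gamma/\gamma(y)$. If $f_P$ has no terms, set $g_P=0$. The coefficient of $g_P$ is at most $2/q$ in absolute value. So $e_P$ has mass at most $4/q$, and $e_P(y)=0$. Outside $U_{\operatorname{top}(P)}$ all its Gaussians are at most $e^{-4q^6}$, and on the large child (5) applies. This proves (6).

Since the sets $\Omega_P$ are disjoint, (6) gives
$$\Big\|\sum_Pe_P\Big\|_\infty\le\frac4q+7q\cdot\frac3{q^2}=\frac{25}q .$$
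The number of units used is at most
$$4q+C\ln^2q\sum_{v\text{ marked}}(m_vq+|Y_v|+1)\le Cq\ln^2q .$$
This proves the upper bound.

*Lower bound.* Take points $x_1,\dots,x_{2n}$ in this order on a line, and let $f=\frac1{2n}\sum_j(-1)^j\gamma_{b,x_j}$. As $b\to\infty$, we have $f(x_j)\to(-1)^j/(2n)$. For large $b$, an approximant with error below $\min_j|f(x_j)|$ alternates strictly in sign at these points. It still does so after its scales are slightly perturbed to make them distinct. Its restriction to the line is then a combination of $n$ univariate Gaussians with at least $2n-1$ zeros, contrary to Theorem 7.4. $\square$

By (4), $\beta_r*\lambda$ is an integral of Gaussians against a measure of total variation $\beta_r(0)\|\lambda\|_1$. Theorem 5.5 therefore improves the rate $\sqrt{(d+3)/n}$ of [1, Corollary 5.2] as follows.

**Corollary 5.6** *Let $r>d$ and $\lambda\in\mathcal L_1(\mathbb R^d)$. For every $n$, some linear combination of $n$ Gaussians approximates $\beta_r*\lambda$ uniformly on $\mathbb R^d$ within*
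$$C\,\beta_r(0)\,\|\lambda\|_1\,\frac{\ln^2(n+1)}n,$$
*where $C$ depends on neither $d$ nor $r$.*

## 6 Discussion

**Positive semidefiniteness is needed.** Let $X$ be the disjoint union of an orthonormal sequence and a copy of the unit sphere of $\ell_2$. Let $K$ be the inner product between the two parts and zero within each part. The eigenvalues of every $K_S/m$ have absolute sum at most $1$. Yet the average of $2n$ units from the first part has $n$-term error at least $1/(2\sqrt n)$. So Theorem 4.5 fails for merely symmetric functions.

**Functions in the Hilbert space of the kernel.** Lemma 4.3 also applies to the setting of [3]. If $f=\langle w,\Phi(\cdot)\rangle$ with $\|w\|\le1$, then $f$ differs from $\langle(w,0),\Psi(\cdot)\rangle$ by a combination of the units centered in $T$. Wherever the residual exceeds $\sqrt\varepsilon$ in absolute value, subtract its projection on $\Psi(x)$. Each step lowers the squared norm by more than $1/(12N(\varepsilon))$. Hence $16N(\varepsilon)$ units approximate $f$ uniformly within $\sqrt\varepsilon$.

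**Tensors.** Apply Theorem 4.1 to $K(x,t)=\prod_j\langle x_j,t_j\rangle$ on a product of unit spheres. Every real tensor of nuclear norm one, of any order and size, is then within $1/p$ in spectral norm of a tensor of rank below $2p$.

**What remains open.** I have not determined whether the factor $\ln^2n$ in Theorem 5.5 can be removed with a constant independent of $d$. One logarithm comes from Lemma 5.3 and the other from the range of scales within a level. Also, the proof does not bound the mass of the Gaussian approximant by a constant, as Theorem 4.5 does for a single kernel.

## 7 Appendix

**Theorem 7.1 (Restricted invertibility [19])** *Let $A\ne0$ be a positive-semidefinite $m\times m$ matrix, and let $k$ be an integer with $1\le k\le\operatorname{tr}A/(4\|A\|)$. Then $A$ has a principal submatrix of order $k$ whose eigenvalues are all at least $\operatorname{tr}A/(4m)$.*

**Theorem 7.2 (Rademacher averages [20, 21, 22])**

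*i) For vectors $v_i$ in a normed space, $\mathbb E\|\sum\sigma_iv_i\|^2\le2\,(\mathbb E\|\sum\sigma_iv_i\|)^2$.*

*ii) For i.i.d. variables $\xi_i$, independent of the signs, and a countable uniformly bounded family $F$ of measurable functions,*
$$\mathbb E\sup_{f\in F}\Big|\sum_i\big(f(\xi_i)-\mathbb Ef(\xi_i)\big)\Big|\le2\,\mathbb E\sup_{f\in F}\Big|\sum_i\sigma_if(\xi_i)\Big| .$$

*iii) If $V\subset\mathbb R^p$ is bounded and the $\varphi_i$ are $1$-Lipschitz with $\varphi_i(0)=0$, then*
$$\mathbb E\sup_{z\in V}\Big|\sum_i\sigma_i\varphi_i(z_i)\Big|\le2\,\mathbb E\sup_{z\in V}\Big|\sum_i\sigma_iz_i\Big| .$$

*iv) If $Z_1,\dots,Z_p$ are functions of $\sigma_1,\dots,\sigma_p$ that change by at most $2$ when one sign changes, then $\mathbb E\max_jZ_j\le\max_j\mathbb EZ_j+\sqrt{2p\ln p}$.*

In Section 5, continuity allows the suprema to be taken over a countable dense set of points.

**Theorem 7.3 (Covering numbers [23])** *Let $F$ be a family of $[0,1]$-valued functions of pseudo-dimension at most $h$, let $P$ be a probability measure, and let $0<\delta\le1$. Then $F$ has a $\delta$-net in $\mathcal L_1(P)$ with at most $e(h+1)(2e/\delta)^h$ elements.*

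**Theorem 7.4 (Zeros of Gaussian sums [24])** *A nontrivial linear combination of $n$ univariate Gaussians with distinct variances has at most $2n-2$ real zeros.*

## References

[1] G. Gnecco and M. Sanguineti, Approximation error bounds via Rademacher's complexity, *Applied Mathematical Sciences*, **2** (2008), 153–176.

[2] F. Girosi, Approximation error bounds that use VC-bounds, in *Proc. Int. Conf. on Artificial Neural Networks* (Paris, 1995), 295–302.

[3] M. A. Kon and L. A. Raphael, Approximating functions in reproducing kernel Hilbert spaces via Statistical Learning Theory, in *Wavelets and Splines*, 271–286, Nashboro Press, 2006.

[4] V. Kůrková and M. Sanguineti, Comparison of worst case errors in linear and neural network approximation, *IEEE Trans. on Information Theory*, **48** (2002), 264–275.

[5] G. Pisier, Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–81.

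[6] J. M. Phillips and W. M. Tai, Near-optimal coresets of kernel density estimates, *Discrete & Computational Geometry*, **63** (2020), 867–887.

[7] Z. Karnin and E. Liberty, Discrepancy, coresets, and sketches in machine learning, in *Proc. COLT*, 2019.

[8] V. Reis and T. Rothvoss, Approximate Carathéodory bounds via discrepancy theory, arXiv:2207.03614.

[9] R. A. DeVore and V. N. Temlyakov, Some remarks on greedy algorithms, *Advances in Computational Mathematics*, **5** (1996), 173–187.

[10] T. Wenzel, G. Santin, and B. Haasdonk, Analysis of target data-dependent greedy kernel algorithms, *Constructive Approximation*, **57** (2023), 45–74.

[11] Y. Li and J. W. Siegel, Entropy-based convergence rates of greedy algorithms, arXiv:2304.13332.

[12] A. Frieze and R. Kannan, Quick approximation to matrices and applications, *Combinatorica*, **19** (1999), 175–220.

[13] J. Kiefer and J. Wolfowitz, The equivalence of two extremum problems, *Canadian J. of Mathematics*, **12** (1960), 363–366.

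[14] S. Neumayer and T. Ullrich, A sharp bound for sampling widths in the uniform norm: kernel D-optimal designs and oversampling, arXiv:2609.15556.

[15] S. Mendelson, On the performance of kernel classes, *J. of Machine Learning Research*, **4** (2003), 759–771.

[16] F. Bach, On the equivalence between kernel quadrature rules and random feature expansions, *J. of Machine Learning Research*, **18** (2017), no. 21.

[17] R. A. DeVore, P. Petrushev, and X. M. Yu, Nonlinear wavelet approximation in the space $C(\mathbb R^d)$, in *Progress in Approximation Theory*, 261–283, Springer, 1992.

[18] T. Hangelbroek and A. Ron, Nonlinear approximation using Gaussian kernels, *J. of Functional Analysis*, **259** (2010), 203–219.

[19] D. A. Spielman and N. Srivastava, An elementary proof of the restricted invertibility theorem, *Israel J. of Mathematics*, **190** (2012), 83–91.

[20] R. Latała and K. Oleszkiewicz, On the best constant in the Khinchin–Kahane inequality, *Studia Mathematica*, **109** (1994), 101–104.

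[21] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[22] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[23] D. Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension, *J. of Combinatorial Theory A*, **69** (1995), 217–232.

[24] A. T. Kalai, A. Moitra, and G. Valiant, Efficiently learning mixtures of two Gaussians, in *Proc. STOC*, 2010, 553–562.
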